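# The Price of Predictable Policies in Corruption Robust Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tabular episodic reinforcement learning with an unknown corruption budget $C$. Regret $\tilde O(\sqrt T+C)$ is known to be attainable by algorithms that secretly redraw their policy in every episode. We prove that this secrecy is necessary, and we determine the optimal regret without it. If the adversary knows the learner's stochastic Markov policy but not the sampled actions, the optimal regret for $C\ge\sqrt T$ is of order $\min\{T,\sqrt T(C/\sqrt T)^{\alpha}\}$. The exponent is $2-2/H$ when $C$ counts corrupted episodes. When $C$ is the total magnitude of corruption, it is an explicit number within $1/2$ of $\sqrt{H/2}$. The upper bounds come from a polynomial-time algorithm. The lower bounds apply, under the standard adaptive adversary, to every learner whose policy is a function of the history, including the usual mirror descent and policy optimization methods. We also prove that additive regret requires $\tilde\Omega(T)$ policy switches.

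## 1 Introduction

In corruption robust reinforcement learning (RL), a learner plays $T$ episodes of a Markov decision process (MDP) with horizon $H$. An adversary alters the rewards and transitions by a total amount $C$, which the learner does not know.

Our starting point is Chen, Du and Jamieson (2021). They measured corruption by its magnitude, $C^r$ for rewards and $C^p$ for transitions, and distinguished two adversaries. The *non-cheated* adversary moves before seeing the current policy. For it, their bound has since been improved to $\tilde O(\sqrt T+C)$ (Wei et al., 2022). The *cheated* adversary sees the policy, and possibly the actions. For it, they proved $\tilde O(\sqrt T+C^2)$ and conjectured that the square is necessary.

If the adversary sees the actions, even bandit learners cannot tolerate a budget much above their uncorrupted regret (Bogunovic et al., 2021; He et al., 2022). Seeing a *stochastic* policy is much weaker. In bandits, and in MDPs where only rewards are corrupted, it does not help the adversary: mirror descent announces its policy and still attains $\tilde O(\sqrt T+C)$ (Lee et al., 2020).

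This case matters even when nobody leaks the policy. An adaptive adversary can compute the next policy of any learner that updates deterministically from its observations. Lykouris et al. (2021) observed that mirror descent had resisted extension to corrupted transitions. The later solutions for unknown $C$ (Wei et al., 2022; Jin et al., 2023) sample secretly among base learners. We show that this reflects a real obstruction.

**Our contribution:** The table gives the optimal regret for $C\gg\sqrt T$ among learners whose uncorrupted regret is $\tilde O(\sqrt T)$. Entries are capped at $T$. Logarithms and factors depending only on the size of the MDP are omitted.

| The adversary knows | Optimal regret | Source |
|---|---|---|
| the history | $C$ | Wei et al. (2022) |
| also the policy; $C$ counts episodes | $\sqrt T\,(C/\sqrt T)^{2-2/H}$ | this paper |
| also the policy; $C=C^r+C^p$ | $\sqrt T\,(C/\sqrt T)^{\alpha_H}$, with $\alpha_H\approx\sqrt{H/2}$ | this paper |
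| also the actions | $T$ | He et al. (2022) |

- We prove matching upper and lower bounds for the two middle rows. For visible stochastic policies, the conjectured $C^2$ can be improved at every fixed horizon, but it becomes tight as $H\to\infty$.
- For a horizon of order $\log^2T$, a predictable learner can be driven to linear regret by a budget only $O(H^2)$ times its uncorrupted regret.
- Against the non-cheated adversary, we determine the optimal trade-off between regret and the number of policy switches.

**Related Work:** Jin et al. (2023) obtain additive regret by mirror descent when $C^p$ is known. Best-of-both-worlds methods adapt to unknown reward corruption when the transitions are fixed (Jin et al., 2021; Dann et al., 2023; Li et al., 2026). Schlisselberg et al. (2026) study transitions that are fully adversarial at a few steps. In linear bandits, Liu et al. (2024) show that deterministic action choices increase the coefficient of $C$. In our problem the actions are random, and it is the exponent that changes.

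Several ingredients are borrowed. Lykouris et al. (2021) used a chain of actions to defeat uniform action elimination. Our chain has rare side entrances and defeats every predictable learner. Enlarged confidence widths appear in that paper and in Wu et al. (2021). Our stopping rule is modelled on Kaufmann et al. (2021). Sampling at every gap scale and restarting follow Gupta et al. (2019) and Chen et al. (2021). Doubling a budget guess after a failed reward test follows Wei et al. (2022). Replacing a mixture by a Markov policy goes back to Derman and Strauch (1966).

**Structure of the paper:** Section 2 gives the model. Section 3 states the meta-algorithm and the main theorems, and Section 4 describes the two sub-algorithms. Complete proofs are in the appendix.

## 2 Preliminaries

**Episodic reinforcement learning.** There are $S$ states, $A$ actions, a fixed initial state, a horizon $H\ge2$, and $T\ge2$ episodes. Rewards lie in $\{0,1\}$; rewards in $[0,1]$ reduce to this case by randomized rounding. Transitions $P$ and mean rewards $R$ may depend on the step. In episode $t$ the learner chooses a stochastic Markov policy $\pi_t(a\mid s,h)$, and actions are drawn from it with fresh randomness.

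**Episodic RL with corruption.** The nominal MDP is $M^*$. Episode $t$ is played in an MDP $M_t$ chosen by an adaptive adversary, who may randomize. A *policy-seeing* adversary chooses $M_t$ knowing $\pi_t$ and the past trajectories. A *non-cheated* adversary knows only the past.

We use two measures of corruption. The *counting* measure is $c_t=\mathbf 1\{M_t\ne M^*\}$. The *magnitude* measure is

$$c_t=\sum_h\max_{s,a}|R_t-R^*|(s,a,h)+\sum_h\max_{s,a}\|P_t(\cdot|s,a,h)-P^*(\cdot|s,a,h)\|_1 .$$

The adversary must keep $\sum_tc_t\le C$, for a fixed number $C$ unknown to the learner.

**Regret.** We write $\mathrm{Reg}=\sum_t(V^*-V_*^{\pi_t})$, with both values computed in $M^*$.

**Other Conventions and Notations.** A triple is $x=(h,s,a)$, and there are $X=HSA$ of them. Its *outcome* $o$ is the pair (reward, next state), with law $K(\cdot|x)$. We write $\mathbb P^\pi$ for the trajectory law and $q^\pi(x)$ for the probability of visiting $x$. A star, a subscript $t$ and a hat refer to $M^*$, $M_t$ and an estimated model $\hat M$. Put

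$$\hat\Delta(\pi)=\hat V^*-\hat V^\pi,\qquad d(x)=\mathrm{TV}\big(K^*(\cdot|x),\hat K(\cdot|x)\big).$$

We use three standard facts. They also hold for history-dependent policies.

- **(F1)** For any two models, $\mathrm{TV}(\mathbb P^\pi,\mathbb P'^\pi)\le\sum_xq^\pi(x)\,\mathrm{TV}(K(\cdot|x),K'(\cdot|x))$. The values of $\pi$ differ by at most $H\cdot\mathrm{TV}(\mathbb P^\pi,\mathbb P'^\pi)$.
- **(F2)** Under either measure, $\mathrm{TV}(K_t(\cdot|x),K^*(\cdot|x))\le c_t$ and $\mathrm{TV}(\mathbb P_t^\pi,\mathbb P_*^\pi)\le c_t$.
- **(F3)** The vectors $\hat q^\pi$ form a polytope, and each of its points is attained by a Markov policy. Moreover, $\hat\Delta(\pi)$ is linear in $\hat q^\pi$, with the nonnegative action gaps as coefficients.

For a failure probability $\delta$, set $\iota=\ln(14SXT^2/\delta)$ and $L=1200H^2S^2X\iota$.

**The exponent.** Define

$$\alpha_H=\max_{z\in[0,H]^H,\ z_1=0}\ \min_{i\le H}\ \max\Big\{1+z_i,\ \sum_{l>i}(1+z_i-z_l)_+\Big\}.\tag{1}$$

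Throughout, $\alpha=\alpha_H$ for the magnitude measure and $\alpha=2-2/H$ for the counting measure. Put

$$\Phi(C)=\sqrt T\,\max\{1,\,C/\sqrt T\}^{\alpha}.$$

**Proposition 1.** We have $2-2/H\le\alpha_H\le H-1$ and $|\alpha_H-\sqrt{H/2}|\le1/2$.

In particular, both exponents exceed $1$ once $H\ge3$.

## 3 Main Algorithms and Results

### 3.1 The Algorithm and the Results for Policy-seeing Adversary

The meta-algorithm maintains a guess $B$ for the budget. The sub-algorithm Fit builds a model that is accurate if the guess is right. The sub-algorithm Audit checks that the model's optimal value is not too low, and its guarantee holds even if the guess is wrong.

> **Algorithm 1: Fit-and-Audit** (inputs $T,\delta,\alpha$)
>
> For each *phase* $B=\sqrt T,2\sqrt T,4\sqrt T,\dots$ with $B\le T$, set $v=0$ and run *epochs* $\epsilon=1,\frac12,\frac14,\dots$ as follows.
>
> 1. If $\epsilon\ge T^{-1/2}$, compute $\hat M=\mathrm{Fit}(B,\epsilon)$ and run $\mathrm{Audit}(\hat M,B,\epsilon)$. At the end of the epoch set $v=\hat V^*$.
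> 2. If $\epsilon<T^{-1/2}$, keep playing an optimal policy of the latest $\hat M$.
>
> Abort the phase as soon as one of the following happens:
>
> - Audit rejects;
> - the current epoch exceeds $L^3B/\epsilon$ episodes;
> - for some $k$, the first $k$ episodes of the current epoch earn less than $kv-4L^3B$.
>
> If every phase aborts, play any fixed policy.

**Theorem 1.** Under either measure, against any policy-seeing adversary, Algorithm 1 satisfies with probability at least $1-\delta$

$$\mathrm{Reg}\le26HL^3\iota^2\,\Phi(C).$$

It runs in polynomial time and changes its policy at most $\mathrm{poly}(S,A,H,\iota)$ times.

**Theorem 2.** Fix either measure. Suppose a learner has expected regret at most $R_0$, where $R_0\ge\sqrt T$, on every uncorrupted stationary MDP with at most $H^2$ states and two actions. For every $\Lambda\ge1$, there are such an MDP and a policy-seeing adversary with budget $C=1920H^2R_0\Lambda$ for which, with probability at least $1/2$,

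$$\mathrm{Reg}\ge\min\Big\{\frac T8,\ \frac{T\Lambda^\alpha}{1408H^2R_0}\Big\}-48HR_0 .$$

For fixed $H$ and $R_0=\tilde O(\sqrt T)$, this is $\tilde\Omega(\min\{T,\Phi(C)\})-\tilde O(\sqrt T)$, which matches Theorem 1. With one extra step in the horizon, the attack needs to corrupt only transitions (Appendix D.4).

**Corollary 1.** For fixed $H$, regret $\tilde O(\sqrt T+C^\beta)$ against policy-seeing adversaries is attainable if and only if $\beta\ge2\alpha/(\alpha+1)$.

*Proof.* For $C\ge\sqrt T$ and $w=2/(\alpha+1)$, we have $\min\{T,\Phi\}\le T^{1-w}\Phi^w=C^{2\alpha/(\alpha+1)}$. Conversely, Theorem 2 forces linear regret with a budget $\tilde O(T^{(\alpha+1)/(2\alpha)})$. ∎

The next result also covers learners with logarithmic regret.

**Theorem 3.** For all $H$ and $T$ there is an MDP with at most $H^2$ states, two actions, and a unique optimal action with gap $1/(8H)$ at every state, that has the following property. Suppose a learner's expected regret on it is at most $R_0\in[1,T/(768H)]$. Then, on another MDP of the same size, a policy-seeing adversary with magnitude budget

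$$C=1920H^2(HT)^{1/\alpha_H}R_0$$

forces $\mathrm{Reg}\ge T/16$ with probability at least $1/2$.

For $H=\lceil2(1+\ln T)^2\rceil$, this budget is $O(H^2R_0)$. So a predictable learner with the usual gap-dependent guarantee can be driven to linear regret by polylogarithmic corruption.

### 3.2 The Result for Non-cheated Adversary

If $\pi_t$ is a function of the past trajectories, Theorems 2 and 3 apply unchanged to the non-cheated adversary. A randomized learner can hide its policy, but only by changing it often. Call a maximal interval on which $\pi_t$ is constant a *run*.

**Theorem 4.** Fix either measure and $N\ge1$, and let $\ell=1+2\ln T$.

(a) Suppose the learner in Theorem 2 also has at most $N$ runs in expectation on those MDPs. For every $\Lambda\ge1$, there are such an MDP and a non-cheated adversary with budget $2560H^2\ell^2R_0\Lambda$ for which, with probability at least $1/2$,

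$$\mathrm{Reg}\ge\min\Big\{\frac T{54\sqrt{N\ell}},\ \frac{T\Lambda^\alpha}{1408H^2R_0}\Big\}-64H\ell^2R_0 .$$

(b) Against any non-cheated adversary, with probability at least $1-\delta$, a variant of Algorithm 1 has at most $N\cdot\mathrm{poly}(S,A,H,\iota)$ runs and satisfies

$$\mathrm{Reg}\le\mathrm{poly}(S,A,H,\iota)\cdot\min\big\{\Phi(C),\ \sqrt T+C+T/\sqrt N\big\}.$$

The terms $\sqrt T$ and $C$ are already necessary in bandits, so the two parts match. In particular, for fixed $H\ge3$, regret $\tilde O(\sqrt T+C)$ requires $N=\tilde\Omega(T)$. To see this, take $\Lambda$ to be a large power of $\log T$ in (a). By comparison, $O(\log\log T)$ policies suffice in uncorrupted RL (Qiao et al., 2022), and $O(\log T)$ arm distributions suffice in corrupted bandits (Gupta et al., 2019).

### 3.3 Analysis Sketch for Theorems 1 and 2

This subsection is intuition only.

**Step 1:** A robust learner must keep checking paths that look bad. Suppose it can afford about $y$ checks, occupying a fraction $1/y$ of the episodes. With a secret coin, it simply follows the whole path in those episodes.

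**Step 2:** A Markov policy cannot remember that it is checking. Suppose the good policy enters the $l$-th state of the path by accident with probability $\theta_l$. A policy that may deviate with total probability $\rho$ can then continue at that state with probability at most $\rho/\theta_l$.

**Step 3:** The learner can use rate $\rho$ in a fraction $1/(\rho y)$ of the episodes. Falsifying the trajectories that enter at state $i$ costs an amount proportional to $\theta_i$ in each of those episodes. So entrance $i$ withstands $\Lambda$ times the basic budget only if $\rho\le\theta_i/\Lambda$. The rate must also satisfy $\rho\ge1/y$. Finally, the checks reach the end of the path only if $\prod_{l>i}\min\{1,\rho/\theta_l\}\ge1/y$.

Substituting $\theta_l=\Lambda^{-z_l}$ and $y=\Lambda^\alpha$ gives (1). The instance chooses $z$, and the learner chooses $i$.

## 4 The Sub-algorithms and the Results

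### 4.1 Algorithms

> **Algorithm 2: Fit$(B,\epsilon)$**
>
> Start with visit counts $n(x)=0$. At the start, and after each episode in which some count reaches a power of two:
>
> 1. Let $\hat M$ be the empirical model, arbitrary where $n(x)=0$. Set $w(x)=\min\{1,\,2S\iota B/n(x)\}$.
> 2. By value iteration, find a policy $\pi$ maximizing $\hat V^\pi+L\langle\hat q^\pi,w\rangle$.
> 3. If the maximum is at most $\hat V^*+\epsilon$, return $\hat M$. Otherwise play $\pi$ until the next update.

In Audit, $\hat\pi$ is a policy that is optimal in $\hat M$ at every step and state, and $m=\hat q^{\hat\pi}$. For an occupancy vector such as $m$, we write $m_l(s)$ for the probability of being in state $s$ at step $l$.

> **Algorithm 3: Audit$(\hat M,B,\epsilon)$**
>
> For each scale $\Delta\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$, set
> $$y=\Delta/\epsilon,\qquad\Lambda=y^{1/\alpha},\qquad\gamma=\Delta/L,\qquad\tau=\Delta/(HX).$$
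> For each triple $x$, whose step we call $h$, do the following.
>
> 1. **Explorer.** By linear programming, find a Markov policy $\pi_x$ maximizing $\hat q^\pi(x)$ subject to $\hat\Delta(\pi)\le\Delta$. Let $u=\hat q^{\pi_x}$. Skip $x$ if $u(x)\le\tau$. Where $u_l(s)>0$, put $\theta_l(s)=m_l(s)/u_l(s)$.
> 2. **Entrances.** An *entrance* is a pair $(i,s)$ with $i\le h$, $u_i(s)>0$ and $\theta:=\theta_i(s)\ge\Lambda/y$. Its *rate* is $\rho=\min\{1,\theta\}/\Lambda$ for the magnitude measure and $\rho=1/\Lambda$ for the counting measure. Perform steps 3 and 4 for each entrance.
> 3. **Probe block.** Let $\sigma$ be the Markov policy that follows $\hat\pi$ before step $i$. At state $s'$ and step $l\ge i$, it follows $\pi_x$ with probability $b_l(s')=H\rho/(H\rho+\theta_l(s'))$, and $\hat\pi$ otherwise. Take $b_l(s')=0$ if $u_l(s')=0$. Play $\sigma$ for $n=\lceil L^2B/(\rho\Delta)\rceil$ episodes.
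>
>    Let $G_{i,s}$ be the event that $s_i=s$, the triple $x$ is visited, $u_l(s_l)>0$ for $i<l\le h$, and
>    $$\prod_{l=i+1}^h\min\{1,\rho/\theta_l(s_l)\}\ge1/y .$$
>    Give each episode the weight $W=\mathbf 1_{G_{i,s}}\prod_{l=i}^h\frac{\pi_x(a_l|s_l,l)}{\sigma(a_l|s_l,l)}$. Let $f_{i,s}(o)$ be the total weight of the episodes with outcome $o$ at step $h$, divided by $n\theta$.
> 4. **Frequency tests (counting measure only).** Play $\hat\pi$ in a *reference block* of $n'=\lceil L^2B/\epsilon\rceil$ episodes. For each of the two blocks, let $Z$ be the fraction of its episodes with $s_i=s$, divided by $\theta$. Reject if $|Z-u_i(s)|>5\iota\gamma$.
> 5. **Outcome test.** Put $F(o)=\sum_{(i,s)}f_{i,s}(o)$ and $F=\sum_oF(o)$. Reject unless
>    $$F\ge u(x)/2\qquad\text{and}\qquad u(x)\,\|F(\cdot)/F-\hat K(\cdot|x)\|_1\le\tau.$$
>
> Accept if no test rejects.

### 4.2 Results

Call $\hat M$ *$\epsilon$-faithful* if, for every policy $\pi$,

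$$\langle\hat q^\pi,d\rangle\le(\hat\Delta(\pi)+\epsilon)/L.\tag{2}$$

By (F1), this gives $|V_*^\pi-\hat V^\pi|\le\hat\Delta(\pi)+\epsilon$. Hence

$$|V^*-\hat V^*|\le\epsilon,\qquad V^*-V_*^\pi\le2\hat\Delta(\pi)+2\epsilon.\tag{3}$$

The next two theorems hold for every call made by Algorithm 1, on an event $\mathcal E$ of probability at least $1-\delta$ defined in Appendix B. Their length and regret bounds also cover calls that are cut short.

**Theorem 5 (Fit).** If $C\le B$, then Fit lasts at most $L^3B/(2\epsilon)$ episodes and has regret at most $L^3B/2$. The model it returns is $\epsilon$-faithful.

**Theorem 6 (Audit).**

(a) If $C\le B$ and $\hat M$ is $\epsilon$-faithful, then Audit does not reject. It lasts at most $L^3B/(4\epsilon)$ episodes and has regret at most $L^3B/4$.

(b) For any $C$ and $\hat M$, acceptance implies $V^*\le\hat V^*+2H\epsilon\max\{1,C/B\}^\alpha$.

## 5 Discussion

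A mixture of policies and a Markov policy can have the same occupancy measure, and hence the same value. Our results show that they are not interchangeable for learning when transitions can be corrupted.

Three limitations remain. The polynomial in Theorem 1 is large, and we claim tightness only in $T$ and $C$ for fixed $S,A,H$. The lower bounds use an adaptive adversary, so they leave open what predictable learners can do against an oblivious one. Finally, we have not determined the optimal joint dependence on two separate budgets $C^r$ and $C^p$.

## A Organization of appendix

Appendix B derives Theorem 1 from Theorems 5 and 6. Appendix C proves those two theorems and Proposition 1. Appendix D proves the lower bounds, and Appendix E proves Theorem 4(b).

## B Regret Analysis for Theorem 1

### B.1 High Probability Events

Let $\mathcal E$ be the intersection of the following two events.

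**(E1)** On every interval of episodes, each of the following quantities sums to within $\sqrt{T\iota}$ of the sum of its conditional means:

- the episode's total reward, divided by $H$;
- $\frac1H\sum_hw(x_h)$ over the visited triples, taken to be zero outside Fit;
- $\mathbf 1\{x\text{ is visited}\}\,(\mathbf 1\{\text{its outcome is }o\}-K_t(o|x))$, for each $x$ and $o$.

Each quantity has conditional range at most $1$. By Azuma–Hoeffding, each of these at most $4SXT^2$ inequalities fails with probability at most $2e^{-\iota}$.

**(E2)** Each block of Audit has at most $2S+1$ statistics. Lemma 2 shows that each is a sum $Y$ of per-episode increments in $[0,3\gamma^2]$. Write $\bar Y$ for the sum of their conditional means. We require, for every completed block,

$$|Y-\bar Y|\le\gamma\bar Y+3\iota\gamma.\tag{4}$$

For an increment $\xi$, the bound $e^z\le1+z+z^2$ on $[-1,1]$ gives, conditionally on the past,

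$$\mathbb E\,e^{\pm(\xi-\mathbb E\xi)/(3\gamma)}\le e^{\mathbb E\xi/3}.$$

Markov's inequality for the resulting supermartingales shows that (4) fails with probability at most $2e^{-\iota}$. A block's parameters are fixed when it starts, and at most one block starts in each episode.

A union bound gives $\Pr(\mathcal E)\ge1-14SXT^2e^{-\iota}=1-\delta$. We work on $\mathcal E$ in Appendices B and C.

### B.2 Proof for main theorem

If $C>T/2$, the bound follows from $\mathrm{Reg}\le HT$ and $\Phi(C)\ge C$. So assume $C\le T/2$. By (E1) and (F2), on every interval of episodes,

$$\Big|\text{observed reward}-\sum_tV_*^{\pi_t}\Big|\le H(C+\sqrt{T\iota}).\tag{5}$$

**A phase with $B\ge C$ never aborts.** By Theorems 5 and 6(a), no audit rejects. Moreover, every initial segment of an epoch has length $k\le L^3B/\epsilon$ and regret at most $L^3B$. The same holds in the last epoch, because there $k\le T\le B/\epsilon$ and, by (3), the regret is at most $4\epsilon T\le4\sqrt T$.

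By (3), $v\le V^*+2\epsilon$. So (5) shows that the segment earns at least

$$kv-2\epsilon k-2L^3B\ge kv-4L^3B.$$

It follows that every phase that is run has $B\le2\max\{\sqrt T,C\}$.

**Every epoch has small regret.** Consider any phase and let $\kappa=\max\{1,C/B\}^\alpha$. Theorem 6(b), applied to the previous epoch, gives $V^*-v\le4H\kappa\epsilon$. This is trivially true in the first epoch.

The epoch has length $k\le2L^3B/\epsilon$, and it passed the reward test after $k-1$ episodes. By (5) and $C\le B\kappa$, its regret is at most

$$k(V^*-v)+4L^3B+H+H(C+\sqrt{T\iota})\le13HL^3B\kappa.$$

Since $\alpha\ge1$ and $\sqrt T\le B\le2\max\{\sqrt T,C\}$, we have $B\kappa\le2\Phi(C)$. There are at most $\iota$ phases, each with at most $\iota$ epochs. This proves the regret bound.

Each epoch has $O(HSX\iota)$ updates and blocks. Each of these needs only value iteration or a linear program, which gives the remaining claims. ∎

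## C Analysis for the Sub-algorithms

### C.1 The exponent

**Proof of Proposition 1.** Taking $i=1$ in (1) gives $\alpha_H\le H-1$. Taking $z_2=\dots=z_H=1-2/H$ gives $\alpha_H\ge2-2/H$.

Next let $k=\lceil\sqrt{2H}\rceil$ and $z_i=(i-1)/k$. If $i+k-1\le H$, the sum in (1) equals $(k-1)/2$. Otherwise $1+z_i\ge(H+1)/k$. Both quantities are at least $\sqrt{H/2}-1/2$.

For the upper bound, take a maximizer $z$ and any $t\in[0,\alpha_H-1)$. Let $i$ be the last index with $z_i\le t$. Since $1+z_i<\alpha_H$,

$$\alpha_H\le\sum_{l>i}(1+z_i-z_l)_+\le\sum_{l\ge2}(1+t-z_l)_+\mathbf 1\{z_l>t\}.$$

Each term on the right has integral over $t$ at most $1/2$. Hence $\alpha_H(\alpha_H-1)\le(H-1)/2$, so $\alpha_H\le\frac12+\sqrt{H/2}$. ∎

Now fix a scale and an audited triple $x$. Every entrance satisfies

$$1/y\le\rho\le\min\{1,\theta\}.\tag{6}$$

For the counting measure, this uses $\Lambda\le y\le\Lambda^2$.

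**Lemma 1 (Entrances cover the explorer).** $\sum_{(i,s)}\hat{\mathbb P}^{\pi_x}(G_{i,s})\ge u(x)$.

*Proof.* Take a trajectory that visits $x$ and has positive probability under $\hat{\mathbb P}^{\pi_x}$. Write $\theta_l=\theta_l(s_l)$, so that $\theta_1=1$. We show that the trajectory lies in some $G_{i,s_i}$.

*Counting measure.* Take the last $i\le h$ with $\theta_i\ge\Lambda/y$. Each later factor in the product is at least $y/\Lambda^2=y^{-1/(H-1)}$, and there are at most $H-1$ of them.

*Magnitude measure.* Let $j\le h$ be the last index with $\theta_j\ge1$. If $y=1$, take $i=j$. Otherwise put $z_j=0$ and $z_l=\min\{H,\log_\Lambda(1/\theta_l)\}$ for $j<l\le h$. Pad $(z_j,\dots,z_h)$ to length $H$ with entries equal to $H$.

By (1), some index $i$ satisfies both $1+z_i\le\alpha$ and $\sum_{l>i}(1+z_i-z_l)_+\le\alpha$. Since $z_i<H$, this entry is neither padded nor truncated. Thus $\min\{1,\theta_i\}=\Lambda^{-z_i}\ge\Lambda/y$, and $(i,s_i)$ is an entrance with rate $\rho=\Lambda^{-1-z_i}$. Finally,

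$$\min\{1,\rho/\theta_l\}\ge\Lambda^{-(1+z_i-z_l)_+},$$

so the product is at least $\Lambda^{-\alpha}=1/y$. ∎

### C.2 Proof of Theorem 5

By (E1) and (F2), at every update $d(x)\le\min\{1,(S\sqrt{T\iota}+C)/n(x)\}\le w(x)$. The stopping rule says that $L\langle\hat q^\pi,w\rangle\le\hat\Delta(\pi)+\epsilon$ for all $\pi$. This implies (2).

Let $\omega_t=\langle q_*^{\pi_t},w\rangle$, using the current $w$. By (F1), $\langle\hat q^{\pi_t},w\rangle\le2H\omega_t$. As long as Fit has not stopped, we therefore have $\epsilon<2HL\omega_t$. Also, for an optimal policy $\pi^*$,

$$V^*\le\hat V^{\pi^*}+L\langle\hat q^{\pi^*},w\rangle\le\hat V^{\pi_t}+L\langle\hat q^{\pi_t},w\rangle\le V_*^{\pi_t}+4HL\omega_t.$$

At the $k$-th visit to $x$, the width in use is at most $4S\iota B/k$. By (E1) and (F2),

$$\sum_t\omega_t\le4SX\iota B(1+\ln T)+H(C+\sqrt{T\iota})\le3SX\iota^2B.$$

Since $12HLSX\iota^2\le L^3/2$, both the length bound and the regret bound follow. ∎

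### C.3 Main Lemmas for Audit

Fix an entrance $(i,s)$ and write $G=G_{i,s}$. Let $\nu$ be the history-dependent policy that follows $\hat\pi$, except that it switches permanently to $\pi_x$ at step $i$ if $s_i=s$. This policy is used only in the analysis. Put

$$f^*_{i,s}=\mathbb P_*^\nu(G)/\theta,\qquad F^*=\sum_{(i,s)}f^*_{i,s},\qquad a^*=\mathbb P_*^{\hat\pi}(s_i=s)/\theta.$$

**Lemma 2.**

(a) $\hat\Delta(\sigma)\le H\rho\Delta$ and $\hat\Delta(\nu)\le\theta\Delta$. Also, $\hat{\mathbb P}^\nu(G)=\theta\,\hat{\mathbb P}^{\pi_x}(G)$.

(b) In every model, $\mathbb E^\sigma[W\mathbf 1\{o_h=o\}]=\mathbb P^\nu(G,\,o_h=o)$.

(c) The statistics $f_{i,s}(o)$ and $Z$ have increments in $[0,3\gamma^2]$.

*Proof.* (a) From step $i$ on, $\sigma$ chooses actions in proportion to $m+H\rho u$. Both $m$ and $u$ satisfy the flow equations of $\hat M$. Induction on the step gives $\hat q^\sigma\le m+H\rho u$, and (F3) gives the first claim.

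The policy $\nu$ reaches $(i,s)$ exactly $\theta$ times as often as $\pi_x$ does, and then behaves like $\pi_x$. Elsewhere it uses actions of zero gap. This gives the other two claims.

(b) On $G$, the weight is the likelihood ratio of $\nu$ to $\sigma$ through step $h$. On that event, $\sigma$ gives positive probability to every action that $\nu$ uses.

(c) We have $b_l\ge\frac H{H+1}\min\{1,\rho/\theta_l\}$. By (6) and the definition of $G$, it follows that $W\le3y\theta/\rho$. Since $B\epsilon\ge1$,

$$\frac W{n\theta}\le\frac{3y\Delta}{L^2B}=\frac{3\gamma^2}{B\epsilon}\le3\gamma^2.$$

For the frequency statistics, note that

$$n\theta\ge L^2B/\Delta,\qquad n'\theta\ge L^2B\Lambda/\Delta.\tag{7}$$

Both right-hand sides are at least $1/\gamma^2$. ∎

**Lemma 3.** Suppose $C\le\Lambda B$. Under the counting measure, suppose also that the frequency tests for $x$ pass. Then

$$\|F(\cdot)-F^*K^*(\cdot|x)\|_1\le\tfrac{\tau}{24}(1+F^*).\tag{8}$$

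If in addition $F\ge u(x)/2$, then

$$u(x)\,\|F(\cdot)/F-K^*(\cdot|x)\|_1\le\tau/2.\tag{9}$$

*Proof.* Fix an entrance and drop its subscript. By Lemma 2(b),

$$\bar f(o)=\frac1{n\theta}\sum_t\mathbb P_t^\nu(G,\,o_h=o).$$

The event $G$ is determined before the outcome at step $h$. So without corruption, $\bar f(o)$ would equal $f^*K^*(o|x)$. We claim that the bias $|\bar f(o)-f^*K^*(o|x)|$ is at most $19\iota\gamma$.

*Magnitude measure.* By (F2) and $\Lambda\rho\le\theta$, the bias is at most $C/(n\theta)\le\gamma$.

*Counting measure.* Let $Z$ and $Z'$ be the statistics of the probe block and the reference block. The tests and (4) show that $\bar Z$ and $\bar Z'$ are at most $2$, and then that both are within $9\iota\gamma$ of $u_i(s)$. By (7), $|\bar Z'-a^*|\le C/(n'\theta)\le\gamma$. Hence

$$a^*\le2,\qquad\bar Z-a^*\le18\iota\gamma+\gamma.$$

Let $I$ be the set of corrupted episodes in the probe block, and put $a_t=\mathbb P_t^{\hat\pi}(s_i=s)/\theta$. Since $G$ implies $s_i=s$, the bias is at most

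$$\frac1n\sum_{t\in I}(a_t+a^*)=(\bar Z-a^*)+\frac{2|I|}na^*.$$

Here $|I|/n\le\Lambda B/n\le\gamma/L$, which proves the claim.

By (4), we now have $|f(o)-f^*K^*(o|x)|\le23\iota\gamma(1+f^*)$. Sum this over the $2S$ outcomes and the at most $HS$ entrances. Since $46HS^2\iota\gamma\le\tau/24$, we obtain (8).

Inequality (8) also bounds $|F-F^*|$, so $1+F^*\le2(1+F)$. Therefore

$$\|F(\cdot)/F-K^*(\cdot|x)\|_1\le\frac\tau6\cdot\frac{1+F}F\le\frac{\tau}{2u(x)}.\qquad∎$$

### C.4 Proof of Theorem 6

**(a)** First consider the frequency tests. Applying (2) to $\hat\pi$ gives $|a^*-u_i(s)|\le\epsilon/(L\theta)\le\gamma$. By (7) and $C\le B$, both blocks have $|\bar Z-a^*|\le\gamma$. Then (4) gives

$$|Z-u_i(s)|\le4\gamma+3\iota\gamma\le5\iota\gamma.$$

So these tests pass, and Lemma 3 applies.

Next apply (2) to $\nu$. By Lemma 2(a) and $\epsilon\le\theta\Delta$,

$$|f^*_{i,s}-\hat{\mathbb P}^{\pi_x}(G_{i,s})|\le2\gamma.$$

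Lemma 1 now gives $F^*\ge u(x)-2HS\gamma\ge\frac34u(x)$, because $u(x)>\tau$. By (8), $F\ge u(x)/2$.

Applying (2) to $\pi_x$ gives $u(x)\|K^*(\cdot|x)-\hat K(\cdot|x)\|_1\le4\gamma\le\tau/2$. Together with (9), this shows that the outcome test passes.

By (6), each block has length at most $2L^2B/\epsilon$. By (3) and Lemma 2(a), a probe block has regret at most $n(2H\rho\Delta+2\epsilon)\le6HL^2B$. A reference block has regret at most $4L^2B$. There are at most $\iota XHS$ blocks of each kind, and the stated totals follow from the definition of $L$.

**(b)** Suppose Audit accepts, and take any scale with $\Lambda\ge C/B$. By (9) and the outcome test, $u(x)d(x)\le\tau$ for every audited $x$. The same holds trivially for every skipped $x$.

Let $\pi$ be any policy. Mix it with $\hat\pi$, giving $\pi$ the weight $\Delta/(\hat\Delta(\pi)+\Delta)$. The mixture is feasible for the explorer's program, so

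$$\hat q^\pi(x)\le u(x)\,(\hat\Delta(\pi)+\Delta)/\Delta.$$

By (F1),

$$V_*^\pi\le\hat V^\pi+HX\tau\,\frac{\hat\Delta(\pi)+\Delta}\Delta=\hat V^*+\Delta.$$

Let $\kappa=\max\{1,C/B\}^\alpha$. If $\kappa\epsilon\le1$, use the smallest scale $\Delta\ge\kappa\epsilon$, which is at most $2\kappa\epsilon$. Otherwise $V^*\le H\le H\kappa\epsilon$. ∎

## D Analysis for the Lower Bounds

### D.1 The instances

Fix $\Lambda\ge1$ and $0<\Delta\le1/(8H)$. For the magnitude measure, let $z$ be a maximizer in (1). For the counting measure, let $z_1=0$ and $z_j=1-2/H$ for $j\ge2$. In both cases, every $j$ satisfies

$$1+z_j\ge\alpha\qquad\text{or}\qquad\sum_{l>j}(1+z_j-z_l)_+\ge\alpha.\tag{10}$$

Put $p_j=\Lambda^{-z_j}/H$ for $1\le j\le H$. Let $p$ be the law on $\{2,\dots,H,\infty\}$ with mass $p_j$ at each $j\ge2$ and the remainder at $\infty$.

For any law $\tilde p$ on this set and any $\mu\in[0,1]$, define an MDP $M(\tilde p,\mu)$. Its actions are *go* and *stop*. It has chain states $1,\dots,H$ and starts at chain state $1$.

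- *Go* at chain state $h<H$ moves to chain state $h+1$.
- *Stop* at chain state $1$ draws $J\sim\tilde p$. If $J$ is finite, a corridor of $J-2$ states leads to chain state $J$ at step $J$, whatever the actions. If $J=\infty$, the process moves to an absorbing sink.
- All other moves from chain states lead to the sink.
- Rewards are Bernoulli, with mean $\frac12$ for *stop* and $\frac12-\Delta$ for *go*. The one exception is *go* at chain state $H$, which has mean $\mu$. We call this move *finishing*.

This MDP is stationary and has at most $H^2$ states. When used as a corruption, it is modified only at steps $1$ and $H$. Set

$$\mu^-=\tfrac12-\Delta,\qquad\mu^+=\mu^-+2H\Delta,\qquad M^\pm=M(p,\mu^\pm),\qquad\lambda=1-\mu^-/\mu^+\le4H\Delta.$$

In $M^-$, *stop* is optimal everywhere, with gap $\Delta$.

Let $g=g(\pi)$ be the probability that $\pi$ plays *go* at least once in $M^-$. The regret of $\pi$ in $M^-$ is at least $\Delta g$.

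The *entrance* of a trajectory is $1$ if it begins with *go*, and $J$ otherwise. Let $b_l$ be the probability that $\pi$ plays *go* at chain state $l$ at step $l$. For $l\ge2$, we have $g\ge b_1+(1-b_1)p_lb_l\ge p_lb_l$. Hence, in $M^-$,

$$\Pr(\text{enter at }j\text{ and finish})\le g\prod_{l>j}\min\{1,g/p_l\}.\tag{11}$$

### D.2 Main Lemma

Write $g_t=g(\pi_t)$. Let $\hat g_t\ge0$ be a forecast computed from the past trajectories and, if it is visible, from $\pi_t$. Put $\bar g_t=\max\{\hat g_t,\Lambda^{-\alpha}\}$.

**Lemma 4.** Suppose that, when the learner runs on the uncorrupted $M^-$,

$$\Delta\,\mathbb E\sum_t(g_t+\bar g_t)\le D,\qquad22H^2\Delta^2\,\mathbb E\sum_tg_t\big(H\Lambda^{-\alpha}+\mathbf 1\{g_t>\hat g_t\}\big)\le\frac1{32}.\tag{12}$$

Then, for some nominal MDP $M(\tilde p,\mu^+)$, an adversary with budget $640H^2\Lambda D$ forces $\mathrm{Reg}\ge H(\Delta T-16D)$ with probability at least $1/2$.

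*Proof.* **The attack.** In episode $t$, let $\mathcal J=\{j:p_j\le\Lambda\bar g_t\}$. This set contains every $j$ with $1+z_j\ge\alpha$. In particular, it contains $H$, by (10).

If $1\in\mathcal J$, the adversary plays $M^-$. Otherwise, let $p''$ be $p$ conditioned on $\mathcal J$, and put

$$\phi=\lambda\sum_{j\in\mathcal J}p_j\le4H^2\Lambda\Delta\bar g_t,\qquad p'=\frac{p-\phi p''}{1-\phi}.$$

The adversary plays $M(p'',0)$ with probability $\phi$, and $M(p',\mu^+)$ otherwise.

Under this mixture, $J$ has law $p$. Given an entrance in $\mathcal J$, the first MDP has conditional probability $\lambda$, so the finishing reward has mean $(1-\lambda)\mu^+=\mu^-$. For every other entrance the mean lies in $[\mu^-,\mu^+]$, since $\phi\le\lambda$. So the episode looks exactly like $M^-$, except for the finishing reward after an entrance outside $\mathcal J$.

**Its cost.** We claim that the conditional expectation of $c_t$ is at most $20H^2\Lambda\Delta\bar g_t$. Note that $1\in\mathcal J$ means $1\le H\Lambda\bar g_t$.

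*Magnitude measure.* The nominal MDP is $M^+$. Playing $M^-$ costs $2H\Delta$. Playing $M(p'',0)$ costs at most $3$, and playing $M(p',\mu^+)$ costs $\|p-p'\|_1\le2\phi$. So the expected cost is $2H\Delta$ if $1\in\mathcal J$, and at most $5\phi$ otherwise.

*Counting measure.* Here $\mathcal J$ always contains $\{2,\dots,H\}$. Define $p',p'',\phi$ from this fixed set, and take $M(p',\mu^+)$ as the nominal MDP. If $1\notin\mathcal J$, the expected cost is $\phi$. If $1\in\mathcal J$, the adversary produces the trajectory law of $M^-$ by the mixture

$$(1-\lambda)(1-\phi)\,M(p',\mu^+)+(1-\lambda)\phi\,M(p'',\mu^+)+\lambda\,M(p,0).$$

Its expected cost is at most $2\lambda\le8H\Delta$. This proves the claim.

**Its visibility.** All the means involved lie in $[\frac14,\frac34]$. So one finishing reward contributes Kullback–Leibler divergence at most $\frac{16}3(2H\Delta)^2\le22H^2\Delta^2$.

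Suppose $g_t\le\hat g_t$ and $j\notin\mathcal J$. Then $g_t/p_l\le\Lambda^{-(1+z_j-z_l)}$ for every $l$, and the second alternative in (10) holds. By (11), the probability in $M^-$ of finishing from an entrance outside $\mathcal J$ is at most $Hg_t\Lambda^{-\alpha}$. If instead $g_t>\hat g_t$, this probability is at most $g_t$.

Include the learner's private randomness in the transcript. By the chain rule and (12), the divergence from the transcript law under $M^-$ to the law under the attack is at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

**Conclusion.** Let $E$ be the event $\Delta\sum_t(g_t+\bar g_t)\le8D$. It has probability at least $7/8$ under $M^-$, and therefore at least $3/4$ under the attack.

Consider the episodes $t$ with $\Delta\sum_{k\le t}\bar g_k\le8D$. Their expected total cost is at most $160H^2\Lambda D$. By Markov's inequality, with probability at least $1/2$, the event $E$ holds and the total cost is at most $640H^2\Lambda D$. Let the adversary stop attacking whenever the next episode would exceed this budget. This changes nothing on that event.

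In the nominal MDP, always playing *go* has value $H/2+H\Delta$. The policy $\pi_t$ finishes there with probability at most $g_t$; for the counting measure this uses $p'_j\le p_j$ for $2\le j\le H$. So its value is at most $H/2+2H\Delta g_t$. On $E$, the regret is therefore at least $H\Delta T-16HD$. ∎

### D.3 Proofs for the theorems

In all three cases, the hypothesis gives $\Delta\,\mathbb E\sum_tg_t\le R_0$ on $M^-$.

**Theorem 2.** Take $\hat g_t=g_t$ and

$$\Delta=\min\Big\{\frac1{8H},\ \frac{\Lambda^\alpha}{1408H^3R_0}\Big\}.$$

Since $R_0^2\ge T$, we have $\Delta T\Lambda^{-\alpha}\le R_0$. So (12) holds with $D=3R_0$, and Lemma 4 gives the result. ∎

**Theorem 3.** Take $\hat g_t=g_t$, $\Delta=1/(8H)$ and $\Lambda^\alpha=HT$. The MDP in the statement is $M^-$. Again (12) holds with $D=3R_0$. The resulting regret is at least $T/8-48HR_0\ge T/16$. ∎

**Theorem 4(a).** Take

$$\Delta=\min\Big\{\frac1{54H\sqrt{N\ell}},\ \frac{\Lambda^\alpha}{1408H^3R_0}\Big\}.$$

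Let $t^-$ be the last episode before $t$ in which *go* was played, or $0$ if there is none. Use the forecast $\hat g_t=\ell/(t-t^-)$, which does not depend on $\pi_t$.

The expected number of episodes containing a *go* is $\mathbb E\sum_tg_t$. Summing a harmonic series between consecutive such episodes gives $\Delta\,\mathbb E\sum_t\hat g_t\le\ell^2(\Delta+R_0)$. So the first part of (12) holds with $D=4\ell^2R_0$.

Call an interval *bad* if it contains no *go* and its values $g_t$ sum to at least $\ell-1$. From any fixed starting episode, the process $\mathbf 1\{\text{no }go\text{ so far}\}\exp(\sum g_t)$ is a supermartingale. By Ville's inequality and a union bound, a bad interval exists with probability at most $Te^{1-\ell}=1/T$.

Suppose there is no bad interval. Let $t$ satisfy $g_t>\hat g_t$, and let its run begin at $t_0$. Then $(t-1-t^-)g_t>\ell-1$, so the episodes $t^-+1,\dots,t-1$ cannot all lie in this run. Hence the episodes $t_0,\dots,t-1$ contain no *go*, which forces $(t-t_0+1)g_t\le\ell$.

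So each run contributes at most $\ell$ to $\sum_tg_t\mathbf 1\{g_t>\hat g_t\}$. The expectation of this sum is therefore at most $N\ell+1\le2N\ell$. Each of the two terms in the second part of (12) is now at most $1/64$, and Lemma 4 applies. ∎

### D.4 Corrupting only transitions

Add a step $H+1$. Let finishing pay mean $\frac12$ and then move to one of two new states. With probability $\mu$ it moves to a state paying $1$, and otherwise to a state paying $0$. Count *go* only in the first $H$ steps.

The value bounds above all shift by $\frac12$, and the divergence bounds are unchanged. The adversary now never alters a reward, and its cost at most doubles. So for horizon $H+1$, the lower bounds hold with $C^r=0$ and twice the stated budget.

## E Proof of Theorem 4(b)

We add one *secret block* to Audit for each scale $\Delta\ge N^{-1/2}$ and each audited $x$. It has $n'=\lceil L^2B/\epsilon\rceil$ episodes. In each episode, a private coin selects $\pi_x$ with probability $1/(n'\gamma^2)\le1$, and $\hat\pi$ otherwise. Let $F(o)$ be $\gamma^2$ times the number of episodes that use $\pi_x$, visit $x$ and have outcome $o$ there. Apply the outcome test to this $F$ as well.

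The increments lie in $[0,\gamma^2]$. So we may include in (E2) these statistics, together with $\gamma^2$ times the number of plays of $\pi_x$. Here conditional means are taken before the coin is tossed. The non-cheated adversary chooses $M_t$ without knowing the coin, so

$$\bar F(o)=\frac1{n'}\sum_tq_t^{\pi_x}(x)K_t(o|x).$$

If $C\le yB$, the bias is at most $C/n'\le\gamma$. The proof of Lemma 3 then gives (8) and (9), with $F^*=q_*^{\pi_x}(x)$.

Suppose that $C\le B$ and that $\hat M$ is $\epsilon$-faithful. Then $F^*\ge u(x)-2\gamma$, and the test passes as in Appendix C.4. By (4), $\pi_x$ is played at most $2/\gamma^2$ times. By (3), the block has regret at most

$$8\Delta/\gamma^2+4L^2B\le12L^2B.$$

All secret blocks of an epoch together add at most $L^3B/4$ regret and $L^3B/(4\epsilon)$ episodes. So a phase with $B\ge C$ still never aborts.

For any $C$, the argument for Theorem 6(b) shows that acceptance now also implies

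$$V^*\le\hat V^*+2H\max\{\epsilon,\ \epsilon C/B,\ N^{-1/2}\}.$$

Using this in Appendix B.2 bounds the regret of an epoch of length $k$ by $13HL^3\max\{B,C\}+2Hk/\sqrt N$. Summing over epochs gives $\mathrm{poly}(S,A,H,\iota)\,(\sqrt T+C+T/\sqrt N)$. The bound of Theorem 1 continues to hold, because the original tests are still run.

Finally, the coins of a block may be regarded as drawn in advance, so the bound $2/\gamma^2$ also covers interrupted blocks. Each secret block therefore has at most $4/\gamma^2+1\le4L^2N+1$ runs, and there are at most $X\iota^3$ secret blocks. ∎
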